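Claude

*Autonomous unpublished manuscript*

# Idle Talk: How Much Conversation Does It Take to Eradicate Pernicious Cascades?

Bayesian individuals choose in sequence among finitely many projects, with finitely many states. They see past choices and noisy payoffs. Before receiving a private signal, each can, at a random cost, arrange to learn everything known to any of a fixed number of recent predecessors. Call a conversation *idle* if its cost is zero or negative, and suppose that the chance of a positive cost below $\epsilon$ vanishes at least like a power of $\epsilon$. If signals are bounded and payoffs cannot expose every wrong herd, we show that mistakes cease almost surely if and only if some conversations are idle. When some are, we determine, for bounded and unbounded signals, exactly which moments of the number of mistakes are finite under every prior. With two states, or in the two-project model of Cao and Hirshleifer, the expected number is finite if and only if $\rho(1+\chi^2)>1$. Here $\rho$ is the rate at which chains of idle talk persist, and $\chi^2$ is the least chi-squared divergence between the signals in two states that a wrong herd can confuse.

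> Gossip is a sort of smoke that comes from the dirty tobacco-pipes of those who diffuse it: it proves nothing but the bad taste of the smoker.
>
> —George Eliot, *Daniel Deronda*, 1876.

## 1 Introduction

A natural objection to the theory of informational cascades (Banerjee (1992), Bikhchandani, Hirshleifer and Welch (1992)) is that people talk. A doctor who sees her colleagues adopt a procedure can ask them why, and how it turned out.

Cao and Hirshleifer (2002) showed that cascades withstand a good deal of talk.[1] Wrong herds can last forever when all payoffs are public. They can also last forever when, for an arbitrarily small fixed cost, each individual can learn all that his predecessor knows. Their paper closes by suggesting that gregarious people, who converse more than their own decisions require, may be of great value to society.

This leaves open how much conversation, and of what kind, is enough. We answer that question in a model that contains both their payoff observations and their costly conversation. There are finitely many states and projects. Each individual draws a cost of talking with each of his last $d$ predecessors, and picks his partners before seeing his signal. A conversation with zero or negative cost is *idle*: it takes place whether or not it is useful. Our negative results assume that the probability of a positive cost below $\epsilon$ is bounded by a multiple of a power of $\epsilon$.

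The answer depends on two statistics. The *persistence* $\rho$ describes the network: the chance that idle talk brings an individual more than $k$ signals is about $\rho^k$. The second statistic, $\kappa$, describes how well one signal separates the states that a herd's payoffs leave confounded. With two states, or in Cao and Hirshleifer's two-project model, $\kappa=1+\chi^2$ for a chi-squared divergence. In these cases, if signals are bounded and some wrong herd is not exposed by its payoffs, the following holds for every prior and every equilibrium.

| Idle talk | Number of mistakes |
|---|---|
| $\rho=0$ | infinite with positive probability |
| $0<\rho(1+\chi^2)\le 1$ | finite almost surely, with infinite expectation |
| $\rho(1+\chi^2)>1$ | finite expectation |

Our main result, Proposition 1, gives the corresponding threshold for every moment, for any finite number of states and projects, and for bounded or unbounded signals. It includes the critical case. In this generality it characterizes finiteness under all priors.

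The distribution of positive costs does not enter the threshold. People pay for conversation only when they doubt the herd, so they stop paying when a wrong herd is most entrenched. On the other hand, an arbitrarily small amount of idle talk per head is enough, if it is done by a few people with sufficiently many contacts.

The closest result is that of Rosenberg and Vieille (2019), who introduced the criterion of a finite expected number of mistakes. With two states, symmetric signals and no conversation, they show that it holds if and only if $\int_0^1 dx/F(x)<\infty$, where $F$ is the distribution of private beliefs. This fails for all bounded signals and for normal signals (see also Hann-Caruthers, Martynov and Tamuz (2018)). Brandl, Huang and Jain (2026) show that, for regular tails, no policy for disclosing past actions repairs the failure.

If each individual simply received an independent sample of geometric size, Rosenberg and Vieille's test would yield our two-state threshold, and eventual learning would follow from Smith and Sørensen (2000). Conversation does not fit that framework. What an individual hears overlaps with what others have heard, has already influenced their actions, and depends on equilibrium decisions about whom to consult. The public belief therefore does not summarize the past, and the usual recursion for it is unavailable. Our proofs do without it, which is also what lets them cover many states and observed payoffs. Work with many states (Kartik, Lee, Liu and Rappoport (2024), Chen (2026)) has mainly asked whether learning occurs, rather than how many mistakes precede it.

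Two other literatures are related. When information can be bought from a fixed outside source, costs arbitrarily close to zero can suffice for complete learning (Mueller-Frank and Pai (2016), Ali (2018)). We find that they do not suffice when the source is a predecessor. On communication itself, Schoenebeck, Su and Subramanian (2018) obtain learning in probability from a designed scheme of free one-bit questions, and Jackson, Malladi and McAdams (2026) study noisy relay without a public record of choices.

Section 2 gives definitions and an example. Section 3 presents the model and main results. Section 4 measures the value of gregarious individuals, Section 5 compares equilibrium with coordination, and Section 6 concludes. Proofs are in the Appendix.

[1] A later version appeared as Cao, Han and Hirshleifer (2011). Section and proposition numbers cited here refer to the 2002 paper.

## 2 Idle Talk and Cascades: Definitions and an Illustrative Example

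A *mistake* is the adoption of a project that is not best in the true state. Let $N$ be the number of mistakes. Let $T\ge N$ be the date of the last one, with $T=0$ if there are none and $T=\infty$ if they never stop.

**Definition:** *An equilibrium is **long-run efficient** if $N<\infty$ almost surely. It has **finite expected loss** if $E[N]<\infty$.*

The first criterion is Cao and Hirshleifer's, and the second is Rosenberg and Vieille's. Both concern the accuracy of choices and leave conversation costs aside.

Suppose that there are two states, each with its own best project, and that payoffs are not observed. Each individual has a binary signal that is correct with probability $\alpha\in(1/2,1)$. A fraction $g$ of individuals are gregarious and always learn all that their immediate predecessor knows. The others can do so at a fixed positive cost. For $g=0$ this is the setting of Cao and Hirshleifer's Section 5.2.

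A heuristic calculation shows what happens when $0<g<1$. Suppose that a wrong herd has driven the public odds in its favor to a large number $\Lambda$. Nobody now pays to converse. The herd ends only when a string of gregarious individuals happens to collect contrary evidence with likelihood ratio $\Lambda$. The chance of this is about $\Lambda^{-s}$ per period, where $s>0$ solves

$$g\left[\frac{\alpha^{1+s}}{(1-\alpha)^{s}}+\frac{(1-\alpha)^{1+s}}{\alpha^{s}}\right]=1.$$

Such a herd lasts about $\Lambda^s$ periods, and by Bayes' rule it arises with probability about $1/\Lambda$. Summing $\Lambda^{s-1}$ over $\Lambda=2,4,8,\dots$ suggests that expected loss is finite when $s<1$, that is, when

$$g\left[\frac{\alpha^2}{1-\alpha}+\frac{(1-\alpha)^2}{\alpha}\right]>1.$$

Section 3 confirms that this condition is exact. The critical fraction is $6/7$ when $\alpha=0.6$, $4/13$ when $\alpha=0.8$, and $9/73$ when $\alpha=0.9$.

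## 3 A Model with Observed Payoffs and Costly Conversation

### 3.1 The Economic Setting

The state $\tilde\theta$ is drawn from a finite set $\Theta$ according to a prior $\mu$. All priors have full support. Individuals $i=1,2,\dots$ each adopt a project $a_i$ from a finite set. In state $\theta$ there is a unique best project $a^*(\theta)$. The *regret* $r(a,\theta)$ is the expected payoff forgone by adopting $a$. We choose units so that the regret of a wrong project lies in $[1,B]$.

Individual $i$ receives a private signal $\sigma_i$, which in state $\theta$ has density $f_\theta>0$ with respect to a common measure. Different states have different signal distributions. Signals are *bounded* if all the ratios $f_\theta/f_\phi$ are bounded.

If $i$ adopts $a$, everyone sees his choice and a *report* $y_{i,a}$. The report has distribution $Q_{a,\theta}$ on a finite set, with all probabilities at least $q>0$. It may be the realized payoff, a noisy account of it, or a constant. Given the state, all signals and potential reports are independent. The public history of choices and reports through date $t$ is $\mathcal H_t$.

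Individual $i$ draws costs $c_i=(c_{i1},\dots,c_{id})\in(-\infty,\infty]^d$. By paying $c_{il}$ he can converse with individual $i-l\ge1$, and so learn everything that individual knew when he acted, including his costs. Costs of several conversations add up. Cost vectors are i.i.d. and independent of everything else, but the coordinates of a vector may be correlated. Conversations are not publicly observed.

Each individual sees the public history and his costs, and then selects his partners. He next hears from them, receives his signal, and adopts a project. He may randomize. His *type* is his cost vector and randomizing device, and his *draws* are his type and signal.

In an *equilibrium*, each individual maximizes expected payoff net of costs after every public history that has positive probability. A conversation with $c_{il}\le0$ is *idle* and always takes place; at $c_{il}=0$ this is a tie-breaking convention. Nobody's payoff depends on his successors, so equilibria exist by induction.

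The negative results use one further condition.

**Assumption 1: Regular costs.** *There are $C,\gamma>0$ such that $\Pr(0<c_{il}\le\epsilon)\le C\epsilon^\gamma$ for all $l$ and all $\epsilon>0$.*

This holds if positive costs are bounded away from zero, or have a bounded density.

### 3.2 Persistence and Informativeness

Individual $j$'s *circle* $K_j$ consists of $j$ and everyone he reaches through a sequence of idle conversations. He knows the signals of all its members. To give all circles the same distribution, we extend the i.i.d. costs to nonpositive dates when defining them. Let

$$u_k=\Pr(|K_j|>k),\qquad \rho=\lim_{k\to\infty}u_k^{1/k}.$$

The limit exists by Lemma 1 in the Appendix. It is positive if and only if idle conversations have positive probability. In Section 2, $\rho=g$.

Suppose that project $a$ is wrong in state $\theta$. The *rivals* of $(\theta,a)$ are the states in which $a$ is right and generates the same reports:

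$$R(\theta,a)=\{\phi:\ a^*(\phi)=a,\ \ Q_{a,\phi}=Q_{a,\theta}\}.$$

If there is a rival, we call $(\theta,a)$ a *trap*. For a probability vector $w$ on states other than $\theta$, and $s>0$, define

$$I(s,\theta,w)=\int f_\theta^{\,1+s}\prod_\phi f_\phi^{-sw_\phi},\qquad 
\kappa(s)=\min_{\text{traps }(\theta,a)}\ \ \min_{w\text{ on }R(\theta,a)}I(s,\theta,w). \tag{1}$$

The inner minimum is attained, by Fatou's lemma and compactness. The value $\infty$ is allowed, and $\kappa=\infty$ if there are no traps. Signal distributions are distinct, so Jensen's inequality gives a constant $c_0>0$ with

$$I(s,\theta,w)\ge e^{c_0s}\quad\text{for all } s,\theta,w. \tag{2}$$

### 3.3 Implications

**Proposition 1** *Suppose that $\rho>0$, and let $p>0$.*

*(i) If $\rho\,\kappa(1/p)>1$, then $E[N^p]\le E[T^p]<\infty$ for every prior and every equilibrium.*

*(ii) If $\rho\,\kappa(1/p)\le1$ and Assumption 1 holds, there is a nonempty open set of priors for which $E[N^p]=\infty$ in every equilibrium. If the minimum defining $\kappa(1/p)$ is attained by a $w$ concentrated on one rival, this is true for every prior.*

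For part (i), a long wrong herd contains many individuals whose circles hold strong evidence against it. Each could use a simple test based on his circle's signals. Whatever else he knows, his optimal choice does at least as well as that test, and this forces him to leave the herd often enough.

For part (ii), suppose that long wrong herds were rare. A rational individual leaves a herd only when he thinks it fairly likely to be wrong, so late departures from *correct* herds would also be rare. But a departure rests on the signals that one individual has heard. Below the threshold, these cannot distinguish the states well enough to make departures rare in correct herds and common in wrong ones. Long wrong herds would then be common after all.

Every trap has a single rival when there are two states, or when each project is best in only one state. The same is true in Cao and Hirshleifer's Section 3 model, with nondegenerate payoff shocks and informative signals. There each of two projects is up or down, and a project's payoffs identify its own state only.

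**Corollary** *Suppose that $\rho>0$, that Assumption 1 holds, and that every trap has a single rival. Let $\chi^2$ be the least value of $\int(f_\theta-f_\phi)^2/f_\phi$ over traps $(\theta,a)$ and their rivals $\phi$. For every prior and every equilibrium, expected loss is finite if and only if*

$$\rho\,(1+\chi^2)>1.$$

This is the case $p=1$, since $\kappa(1)=1+\chi^2$. For example, take two states, no reports, and normal signals with a common variance and means $\Delta$ standard deviations apart. The condition is then $\rho>e^{-\Delta^2}$.

When the minimum in (1) requires several rivals, we do not determine the threshold for each separate prior. With more than two states, even the occurrence of learning can depend on the prior (Chen (2026)).

It remains to consider a society with no idle talk.

**Proposition 2** *Suppose that signals are bounded, that there is a trap, and that Assumption 1 holds. For every prior, an equilibrium is long-run efficient if and only if $\rho>0$.*

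Cao and Hirshleifer's Proposition 4 establishes failure for a fixed positive cost. Proposition 2 shows that failure persists when costs are, say, uniform on $(0,1)$, so that some individuals will pay for any information of positive value.

The reason is that conversations are complements. In an entrenched herd, a predecessor is worth consulting only if he stands at the end of a long chain. The chance of such a chain is a high power of the recent frequency of conversation. A low frequency therefore produces a much lower one, and conversation dies out.

## 4 The Value of Gregarious Individuals: An Example

Consider the numerical example in Cao and Hirshleifer's Section 3.1.2. Project $Y$ succeeds with probability $0.8$ when up and $0.2$ when down. For project $Z$ the figures are $0.7$ and $0.3$. Each individual has independent binary signals about the two projects, with accuracies $0.8$ and $0.6$. Add conversation, with costs that satisfy Assumption 1.

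**Result 1:** *In the example, for every prior and equilibrium, expected loss is finite if and only if $\rho>4/13$. The threshold is the same whether all payoffs are public or none are.*

Public payoffs expose wrong herds on $Y$. They reveal nothing about $Y$ during a herd on $Z$, and those herds are enough to determine the threshold.

If nobody holds more than one idle conversation, $\rho$ equals the fraction who hold one. Society then needs about 31 idle conversations per hundred people. It needs far fewer if talk is concentrated.

**Result 2:** *Suppose that a fraction $g\in(0,1)$ of individuals talk idly with all of their last $d$ predecessors, and that the rest have no idle conversations. For any finite $\kappa>1$, we have $\rho\kappa>1$ if and only if*

$$g\sum_{j=1}^d(1-g)^{j-1}\kappa^j>1.$$

With $\kappa=13/4$, $d=5$ and $g=1/500$, the left side is about $1.04$. One idle conversation per hundred people is therefore enough. More generally, $g=2\kappa^{-d}$ suffices for large $d$, so the required amount of idle talk per head falls exponentially in the number of contacts. This gives a precise form to Cao and Hirshleifer's suggestion about gregarious individuals.

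## 5 Coordinated Use of Idle Talk

Below the threshold, one might think that idle talk simply carries too little information. In fact the same conversations would suffice if individuals acted on them differently.

**Proposition 3** *If $\rho>0$, there are decision rules that use only idle conversations and past choices, under which the expected number of mistakes is finite in every state.*

Under these rules, an individual with moderately strong evidence dissents, and society changes course only after several dissents. The infinite loss in the middle row of our table is thus a consequence of incentives. Arieli, Babichenko, Müller, Pourbabaee and Tamuz (2025) find a related benefit from extra dissent, with two states and independent unbounded signals.

## 6 Conclusion

With regular costs, bounded signals, and some wrong herd that payoffs cannot expose, conversation undertaken for its informational value does not eradicate pernicious cascades. Any amount of idle talk does. Whether it does so at finite expected loss under every prior depends on the product of the persistence of talk and the informativeness of a signal.

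We have assumed that conversation is truthful, complete, and confined to recent predecessors. It would be useful to know what replaces $\rho$ when people forget or distort part of what they have heard.

## Appendix

We write $P_\theta$ and $E_\theta$ for probability and expectation in state $\theta$. The letters $C$ and $c$ denote positive constants that may change from line to line.

### Preliminaries

List the members of $K_j$ in decreasing order, $j=j_1>j_2>\cdots$. Then $j_{k+1}$ is the latest unlisted individual with whom one of $j_1,\dots,j_k$ talks idly, so $j_k-j_{k+1}\le d$. The first $k$ members therefore lie in $(j-dk,j]$. Their identities, and whether $|K_j|>k$, are determined by the costs in that interval.

Let $K_j^\epsilon$ and $\rho_\epsilon$ be the circle and persistence generated by all links of cost at most $\epsilon$.

**Lemma 1** *(a) The limit $\rho$ exists and $u_k\le\rho^k$. The same holds for $K_j^\epsilon$ and $\rho_\epsilon$. (b) If $0<\rho<1$ and Assumption 1 holds, then $\rho_\epsilon\le\rho+C\epsilon^{c}$.*

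**Proof:** (a) Condition on the links of $j_1,\dots,j_k$ and on the existence of $j_{k+1}$. The circle of $j_{k+1}$ depends on costs not yet examined, lies in $K_j$, and excludes $j_1,\dots,j_k$. Hence $u_{k+l}\ge u_ku_l$, and Fekete's lemma gives $\rho=\sup_k u_k^{1/k}$.

(b) During the listing, record the set of individuals reached but not yet listed, relative to its latest element. This is a Markov chain with $D=2^{d-1}$ states, killed when the set is empty. Let $\Pi_\epsilon$ be its substochastic matrix when links of cost at most $\epsilon$ are used. By Assumption 1, the entries of $\Pi_\epsilon-\Pi_0$ are $O(\epsilon^\gamma)$.

From any starting state, the lifetime under $\Pi_0$ is the size of a union of at most $d$ circles. Expose these one at a time. The new part of each uses only unexamined costs, so the lifetime is stochastically dominated by a sum of $d$ independent copies of $|K_j|$. Its generating function is therefore finite on $[1,1/\rho)$, and all eigenvalues of $\Pi_0$ have modulus at most $\rho$.

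The Perron eigenvalue $\lambda$ of $\Pi_\epsilon$ satisfies $\rho_\epsilon\le\lambda\le1$. If $\lambda>\rho$, then

$$(\lambda-\rho)^D\le|\det(\lambda-\Pi_0)|=|\det(\lambda-\Pi_0)-\det(\lambda-\Pi_\epsilon)|\le C\epsilon^\gamma.\qquad\|$$

The next lemma is a form of the overturning principle of Smith and Sørensen (2000).

**Lemma 2** *If $F$ is an event known to $j$ when he acts, and $a_j\ne a$ on $F$, then $\Pr(F,\ a\text{ right})\le B\Pr(F,\ a\text{ wrong})$. Consequently, for any event $H$ determined by $\mathcal H_t$,*

$$\Pr(H,\ a\text{ right},\ a_j\neq a\text{ for some }j>t)\le B\Pr(H,\ a\text{ wrong}). \tag{3}$$

**Proof:** Optimality gives

$$0\le E[1_F(r(a,\tilde\theta)-r(a_j,\tilde\theta))]\le B\Pr(F,a\text{ wrong})-\Pr(F,a\text{ right}).$$

For (3), sum over the identity of the first individual after $t$ to reject $a$. $\|$

### Proof of Proposition 1(i)

Let $\delta=1/(4(1+B))\le1/8$. Since signal distributions are distinct, there are an integer $m$ and a rule $\hat a$ that selects a project from $m$ independent signals with expected regret at most $\delta/2$ in every state. An individual with $|K_j|\ge m$ can apply $\hat a$ to the first $m$ members of his circle.

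We first use Cramér's change of measure to find strong evidence in the rest of a circle.

**Lemma 3** *Let $\rho>0$ and $R\subseteq\Theta\setminus\{\theta\}$, and suppose that $\rho I(1/p,\theta,w)>1$ for every $w$ on $R$. For every small enough $\zeta>0$ there is $C$ such that the following holds for all large $n$. In any block of at least $C\log n$ consecutive individuals, the last individual $j$ can compute a variable $V\in[0,1]$ with*

$$E_\theta V=n^{-1+\zeta},\qquad E_\phi V\le n^{-1-p}\quad(\phi\in R).$$

*The variable $V$ depends only on costs and signals in the block, and vanishes unless $|K_j|\ge m$. Given the costs, it does not depend on the signals of the first $m$ members of $K_j$.*

**Proof:** If $R$ is empty, take a multiple of the indicator of $|K_j|\ge m$.

Otherwise let $X_\phi=\log(f_\theta/f_\phi)$. Consider signal distributions $\nu$ for which $d\nu/dP_\theta$ is bounded and every $X_\phi$ is $\nu$-essentially bounded. Write $KL(\nu)=E_\nu\log(d\nu/dP_\theta)$, and let $z(\nu)$ be the vector with coordinates $E_\nu X_\phi/p-KL(\nu)$, $\phi\in R$.

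Fix $w$. Take $d\nu/dP_\theta$ proportional to $\exp(\sum_\phi w_\phi X_\phi/p)$ on $\{\max_\phi|X_\phi|\le M\}$ and zero elsewhere. As $M\to\infty$, $w\cdot z(\nu)$ tends to $\log I(1/p,\theta,w)$. So $\sup_\nu w\cdot z(\nu)>\log(1/\rho)$ for every $w$.

The vectors lying weakly below some $z(\nu)$ form a convex set, because $KL$ is convex. By the separating hyperplane theorem, some $z(\nu)$ has all coordinates above $\log(1/\rho)$. Fix this $\nu$, and put

$$b=\min_{\phi\in R} E_\nu X_\phi,\qquad \lambda=KL(\nu)+\log(1/\rho).$$

Then $b>p\lambda\ge0$. Choose $\eta\in(0,b)$ and $\zeta>0$ so small that $(p+\zeta)(\lambda+2\eta)<(1-\zeta)(b-\eta)$. Set $k=\lceil(p+\zeta)\log n/(b-\eta)\rceil$.

Let $G$ be the event that $|K_j|\ge m+k$ and that the signals of members $m+1,\dots,m+k$ satisfy

$$\sum X_\phi\ge k(b-\eta)\ \ \text{for all }\phi\in R,\qquad \sum\log\frac{d\nu}{dP_\theta}\le k(KL(\nu)+\eta).$$

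For $k$ independent draws from $\nu$, these inequalities hold with probability tending to one. Hence for large $n$,

$$P_\theta(G)\ge\tfrac12u_{m+k-1}e^{-k(KL(\nu)+\eta)}\ge e^{-k(\lambda+2\eta)}\ge n^{-1+\zeta}.$$

Also $P_\phi(G)\le n^{-p-\zeta}P_\theta(G)$ for $\phi\in R$. Take $V=n^{-1+\zeta}1_G/P_\theta(G)$. $\|$

**Lemma 4** *If $\rho\kappa(1/p)>1$, there are $C,\zeta>0$ such that for all $t,n$ and $a$,*

$$\Pr(a_{t+1}=\dots=a_{t+n}=a,\ a\text{ wrong}\mid\mathcal H_t)\le Cn^{-p-\zeta}.$$

**Proof:** Condition on $\mathcal H_t$ throughout; no constant below depends on it. It suffices to treat runs of length $2n$ with $n$ large.

Group the states into classes with the same $Q_{a,\cdot}$. The reports $y_{t+1,a},\dots,y_{t+n,a}$ give an estimate of the class that errs with probability at most $Ce^{-cn}$ in every state. Fix a class $\Gamma$, and let $W$ be the set of its states in which $a$ is wrong. We may suppose that $W$ is nonempty. Each $\theta\in W$ has $R(\theta,a)=\Gamma\setminus W$.

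For $i\ge t+n$, let $F_i$ be the event that $a_{t+1}=\dots=a_i=a$ and the estimated class is $\Gamma$. Put $x_i=\Pr(F_i,\tilde\theta\in W)$.

Take a block $(i,j]$ of length $\lceil C\log n\rceil$. Let $V$ be the average, over $\theta\in W$, of the variables that Lemma 3 provides with $R=\Gamma\setminus W$ and a common $\zeta$. Given the state, the block's draws are independent of $F_i$. With $\beta=n^{-1+\zeta}/(2|\Theta|)$, it follows that

$$E[1_{F_i}V;\tilde\theta\in W]\ge2\beta x_i,\qquad E[1_{F_i}V;\tilde\theta\notin W]\le n^{-1-p}+Ce^{-cn}\le2n^{-1-p}.$$

Individual $j$ knows $1_{F_i}V$, and can use $\hat a$ whenever it is positive. Given the state and the costs, the signals that $\hat a$ uses are independent of $1_{F_i}V$. His actual choice does at least as well as $\hat a$, so

$$E[1_{F_i}V;\ a_j\text{ wrong}]\le E[1_{F_i}V\,r(\hat a,\tilde\theta)]\le\tfrac12E[1_{F_i}V].$$

Therefore

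$$x_i-x_j\ \ge\ E[1_{F_i}V;\tilde\theta\in W,\ a_j\ne a]\ \ge\ E[1_{F_i}V;\tilde\theta\in W]-\tfrac12E[1_{F_i}V]\ \ge\ \beta x_i-n^{-1-p}.$$

Iterating over the blocks in $(t+n,t+2n]$ gives

$$x_{t+2n}\le\exp(-cn^\zeta/\log n)+n^{-1-p}/\beta\le Cn^{-p-\zeta}.$$

Now sum over classes. $\|$

**Lemma 5** *If $\rho>0$, the expected number of later switches of project, given any public history, is bounded by a constant.*

**Proof:** The process $L_t=\min_aE[r(a,\tilde\theta)\mid\mathcal H_t]$ is a supermartingale in $[0,B]$. Call date $t$ *settled on $a$* if $E[r(a,\tilde\theta)\mid\mathcal H_t]<\delta$.

Individual $j=t+dm$ could use $\hat a$ when $|K_j|\ge m$, and otherwise adopt the project that is best given $\mathcal H_t$. His actual choice is public at date $j$. Writing $u=u_{m-1}>0$, we obtain

$$E[L_{t+dm}\mid\mathcal H_t]\le(1-u)L_t+u\delta/2.$$

At an unsettled date the expected fall is at least $u\delta/2$. Summing within each residue class modulo $dm$ bounds the expected number of unsettled dates by $2dmB/(u\delta)$.

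For each $a$, follow the public probability that $a$ is wrong, updating after each choice and again after each report. This is a martingale in $[0,1]$. The expected number of its *jumps*, meaning moves of size at least $3\delta$, is at most $1/(9\delta^2)$.

Suppose that $t$ is settled on $a$, so that this probability is below $\delta$. If $a_{t+1}\ne a$, Lemma 2 raises it to at least $1/(1+B)=4\delta$, which is a jump. If $t+1$ is settled on another project, it rises above $1-\delta$ in two moves, and one of them is a jump.

Thus $a_{t+1}\ne a_{t+2}$ requires that $t$ or $t+1$ be unsettled, or that a jump occur in period $t+1$ or $t+2$. All the bounds hold conditionally on any history. $\|$

We finish by dividing play into runs, a device also used by Rosenberg and Vieille (2019). Let $\tau_k$ be the date at which the $k$th run of identical choices begins, with $\tau_k=\infty$ if there is none. By Lemma 5 and Markov's inequality, there is $M$ such that $\Pr(\tau_{k+M}<\infty\mid\mathcal H_{\tau_k})\le1/2$ on $\{\tau_k<\infty\}$. So $\Pr(\tau_k<\infty)\le Ce^{-ck}$.

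Let $Y_k$ be the length of the $k$th run if it begins and ends, and zero otherwise. Lemma 4 and (3) give

$$\Pr(Y_k>n\mid\mathcal H_{\tau_k})\le(1+B)Cn^{-p-\zeta}$$

on $\{\tau_k<\infty\}$. Hence $E[Y_k^p]\le Ce^{-ck}$.

By Lemma 4 an infinite run is almost surely correct, so $T\le\sum_kY_k$. Then $E[T^p]<\infty$, by Minkowski's inequality if $p\ge1$ and by subadditivity of $x^p$ if $p<1$. $\|$

### Scripts

The two negative results use a common construction. Fix a trap $(\theta,a)$ and a public history $h$ of length $t_0$. For $t_0\le n\le\infty$, let $H_n$ be the event that $h$ occurs and that everyone in $(t_0,n]$ adopts $a$. Put $x_n=\Pr(H_n,\ a\text{ wrong})$.

The sequence $y=(y_{i,a})_{i>t_0}$ has the same law, denoted $Q$, in state $\theta$ and in every rival. Each value of $y$ defines a *script*: the infinite public history consisting of $h$ followed by adoptions of $a$ with reports $y$.

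Imagine showing each individual the script in place of the actual history, with strategies extended arbitrarily to impossible observations. His links then depend only on his type. Define:

- $\tilde K_i$, the set consisting of $i$ and everyone he reaches through these links;
- $D_i$, the event that $i$ departs from the scripted choice, which is determined by the draws of $\tilde K_i$;
- $A_n$, the event that none of the first $n$ individuals departs;
- $S_t$, the event that individuals $t+1,\dots,t+d$ form no links.

These objects depend on $y$, and for fixed $y$ they are functions of the draws alone. By induction on $n$,

$$P_\psi(H_n\mid y)=\lambda_\psi P_\psi(A_n) \tag{4}$$

in every state $\psi$, where $\lambda_\psi>0$ is the probability of the reports in $h$. On $S_t$, no link joins an individual after $t$ to one at or before $t$.

**Lemma 6** *(a) If $N<\infty$ almost surely, then for any one rival $\phi$ there is an $h$ such that $P_\phi(A_\infty)>0$ for a $Q$-positive set of $y$.*

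*(b) Write $R=R(\theta,a)$, and suppose that $B\,\mu(a\text{ wrong})<\mu(\phi)/|R|$ for all $\phi\in R$. With $h$ empty, there is a $Q$-positive set of $y$ on which $P_\phi(A_\infty)>0$ for all $\phi\in R$.*

**Proof:** (a) In state $\phi$ everyone eventually adopts $a$, and there are only countably many $h$. So $P_\phi(H_\infty)>0$ for some $h$, and (4) applies.

(b) By (3), $P_\phi(H_\infty)>1-1/|R|$. So the set of $y$ with $P_\phi(A_\infty)=0$ has measure less than $1/|R|$ for each $\phi\in R$. $\|$

If $P_\phi(A_\infty)>0$, every initial segment of the script has positive probability. Let $\epsilon_n$ be the public probability that $a$ is wrong after its first $n$ entries. By adopting $a$ without paid conversation, individual $n+1$ has expected regret at most $B\epsilon_n$. Therefore

$$\text{on the script, individual } n+1\text{ forms no link of cost above }B\epsilon_n. \tag{5}$$

In actual play, $\epsilon_n1_{H_n}=\Pr(H_n,\ a\text{ wrong}\mid\mathcal H_n)$ is a nonnegative supermartingale with mean $x_n$. By (4), any almost sure bound on its decay holds for $\epsilon_n$ itself, for $Q$-almost every $y$ with $P_\phi(A_\infty)>0$.

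### Proof of Proposition 1(ii)

Choose a trap $(\theta,a)$ and $w$ with $\rho I(1/p,\theta,w)\le1$, and let $R'$ be the support of $w$. By (2), $\rho<1$. If $R'$ has one element, take any prior. Otherwise take a prior in the nonempty open set described in Lemma 6(b).

Suppose, for a contradiction, that $E[N^p]<\infty$ in some equilibrium.

*Step 1: Choosing a script.* Lemma 6 gives $h$ and a $Q$-positive set of $y$ on which $P_\phi(A_\infty)>0$ for all $\phi\in R'$.

Since $x_n\le\Pr(N\ge n-t_0)$, we have $\sum_k2^{kp}x_{2^k}<\infty$. The maximal inequality gives

$$\Pr\Big(\sup_{n\ge2^k}\epsilon_n1_{H_n}>2^{-kp/2}\Big)\le2^{kp/2}x_{2^k},$$

which is summable. Also $\mu(\theta)P_\theta(H_n)\le x_n$, and by (3), $\mu(\phi)P_\phi(H_n\setminus H_\infty)\le Bx_n$. By the Borel–Cantelli lemma, Fubini's theorem and (4), we can fix $y$ in our set such that

$$\epsilon_n=O(n^{-p/2}),\qquad\sum_k2^{kp}P_\theta(A_{2^k})<\infty,\qquad\sum_kz_k<\infty, \tag{6}$$

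where

$$z_k=2^{kp}\sum_{\phi\in R'}P_\phi(A_{2^k}\setminus A_\infty).$$

Constants may now depend on $y$, and $n$ and $k$ are taken to be large.

*Step 2: Departures depend on recent draws.* By (5) and (6), all links formed by individuals in $(n/2,n]$ cost at most $\epsilon=Cn^{-p/2}$. Write $K_n^+=K_n^\epsilon$. Put

$$m_n=\lceil2\log n/\log(1/\rho)\rceil,\qquad \ell_n=dm_n,\qquad G_n=\{|K_n^+|\le m_n\}.$$

Lemma 1 gives

$$\Pr(|K_n^+|>j)\le(\rho+Cn^{-c})^j\le2\rho^j\qquad(0\le j\le m_n). \tag{7}$$

In particular, $\Pr(G_n^c)\le2n^{-2}$. On $G_n$ we have $\tilde K_n\subseteq K_n^+\subseteq(n-\ell_n,n]$. Both $G_n$ and $D_n'=D_n\cap G_n$ are determined by the draws in that interval.

*Step 3: Departures are rare in the rival states.* Let $J_k=(2^{k+1},2^{k+2}]$ and $\phi\in R'$. In state $\phi$, the family $(D_n')_{n\in J_k}$ is independent of $A_{2^k}$, and each of its events rules out $A_\infty$. So

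$$P_\phi\Big(\bigcup_{n\in J_k}D_n'\Big)\le\frac{z_k2^{-kp}}{P_\phi(A_\infty)}.$$

Split $J_k$ into residue classes modulo $\ell_{2^{k+2}}=O(k)$. Within a class the events are independent. When a union of independent events has probability at most $1/2$, their probabilities sum to at most twice that of the union. Hence

$$\sum_{n\in J_k}P_\phi(D_n')\le Ckz_k2^{-kp}. \tag{8}$$

*Step 4: Departures are rare in state $\theta$.* We claim that for every $\Lambda>0$,

$$P_\theta(D_n')\le\frac2\rho\,\Lambda^{-1/p}+\Lambda\sum_{\phi\in R'}P_\phi(D_n'). \tag{9}$$

Let $Z=\prod_\phi(f_\theta/f_\phi)^{w_\phi}$. Condition on the types, which determine $\tilde K_n$ and $G_n$ and are independent of the state and the signals. If $\prod_{i\in\tilde K_n}Z(\sigma_i)\le\Lambda$, then these signals have likelihood ratio at most $\Lambda$ for $\theta$ against some $\phi\in R'$. This part of $D_n'$ is bounded by the second term of (9).

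For the remaining part we argue as in Lundberg's inequality. Let $Z_1,Z_2,\dots$ be independent copies of $Z$ in state $\theta$, and let $\tau$ be the first $j\ge1$ with $Z_1\cdots Z_j>\Lambda$. The process $\rho^j(Z_1\cdots Z_j)^{1/p}$ is a nonnegative supermartingale, because $\rho I(1/p,\theta,w)\le1$. So $E_\theta[\rho^\tau;\tau<\infty]\le\Lambda^{-1/p}$. By (7), the remaining part has probability at most

$$\sum_{j\le m_n}P_\theta(\tau=j)\Pr(|K_n^+|\ge j)\le\frac2\rho\,\Lambda^{-1/p}.$$

This proves (9).

Let $U_n=D_n'\cup G_n^c$, which contains $D_n$, and put $b_n=P_\theta(U_n)$. Taking $\Lambda=2^{kp/2}$ for $n\in J_k$ in (9), and using (8), gives $b_n\le n^{-c}$. Taking instead $\Lambda=M2^{kp}$ gives

$$\sum_{n\in J_k}b_n\le CM^{-1/p}+CMkz_k+C2^{-k},$$

with $C$ independent of $M$. Since $\sum z_k<\infty$, Kronecker's lemma gives $K^{-1}\sum_{k\le K}kz_k\to0$. Average over $k\le K$, let $K\to\infty$, and then let $M\to\infty$. We conclude that

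$$b_n\le n^{-c},\qquad\sum_{i\le n}b_i=o(\log n). \tag{10}$$

*Step 5: The wrong herd survives too long.* We use the induction behind the local lemma of Erdős and Lovász (1975).

Since $\rho<1$, an individual has no idle link with positive probability. By (5) and (6), there is then $s_0>0$ with $\Pr(S_t)\ge s_0$ for all large $t$. Fix a large $t$, and for $n\ge t$ let

$$v_n=P_\theta(S_t\cap U_{t+1}^c\cap\dots\cap U_n^c).$$

We show that $v_n\ge(1-2b_n/s_0)v_{n-1}$ for all $n>t$. Let $n'=n-\ell_n$ if this is at least $t+d$, and let $n'=t$ otherwise. In the first case, independence gives $v_{n-1}-v_n\le b_nv_{n'}$. In the second, $v_{n-1}-v_n\le b_n\le b_nv_{n'}/s_0$.

In both cases $n-n'\le\ell_n+d$. If $t$ is large enough, (10) therefore gives $\sum_{n'<i<n}2b_i/s_0\le1/2$ for every $n>t$. The induction hypothesis then yields $v_{n'}\le2v_{n-1}$, which completes the induction. By (10), $v_n\ge n^{-o(1)}$.

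The event $S_t\cap D_{t+1}^c\cap\dots\cap D_n^c$ has $P_\theta$-probability at least $v_n$. It depends only on draws after $t$, so it is independent of $A_t$. Moreover $P_\theta(A_t)>0$, because $P_\phi(A_t)>0$ and all densities are positive. Hence

$$P_\theta(A_n)\ge P_\theta(A_t)\,v_n\ge n^{-o(1)},$$

which contradicts (6). $\|$

### Proof of Proposition 2

If $\rho>0$, then (2) gives $\rho\kappa(1/p)>1$ for small $p$, and Proposition 1(i) applies.

Let $\rho=0$, so that all costs are positive almost surely, and suppose that $N<\infty$ almost surely. Take a trap $(\theta,a)$, a rival $\phi$, and $h$ as in Lemma 6(a). Since $x_n\to0$, the supermartingale $\epsilon_n1_{H_n}$ tends to zero almost surely. We can therefore fix a script with

$$P_\phi(A_\infty)>0,\qquad P_\theta(A_\infty)=0,\qquad\epsilon_n\to0.$$

Let $\pi_n$ be the probability that individual $n$ forms a link on this script. By (5), $\pi_n\to0$.

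Fix an integer $J\ge2/\gamma$. Put $t_j=n-1-jd$ for $j=1,\dots,J$, and let $\bar\pi_n=\max_{n-Jd\le i<n}\pi_i$. Let $O_n$ be the event that none of $S_{t_1},\dots,S_{t_J}$ occurs. These events involve disjoint groups of individuals, so $\Pr(O_n)\le(d\bar\pi_n)^J$.

Suppose that the script has been followed through $n-1$, and that $j$ is the least index for which $S_{t_j}$ occurs. Write $t=t_j$. Whomever individual $n$ consults, he learns only draws of individuals in $(t,n]$. Given all these draws, the choices in $(t,n)$ add no information. The posterior probability of state $\psi$ is then proportional to

$$\Pr(\psi\mid\text{script through }t)\prod_{t<i<n}Q_{a,\psi}(y_{i,a})\prod_{t<i\le n}f_\psi(\sigma_i).$$

The number of factors is bounded, their ratios across states are bounded, and $\epsilon_t\to0$. So for large $n$, project $a$ is optimal under this posterior. Conversation can thus improve on adopting $a$ only on $O_n$, and it is worth at most

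$$B\Pr(O_n\mid\text{script through }n-1).$$

By Lemma 2, each late individual follows the script with conditional probability at least $1/2$, and his report matches it with probability at least $q$. The event $O_n$ is independent of the history through $t_J$. Consequently

$$\Pr(O_n\mid\text{script through }n-1)\le(2/q)^{Jd}\Pr(O_n)\le C\bar\pi_n^{\,J}.$$

Assumption 1 now gives $\pi_n\le C\bar\pi_n^{\,J\gamma}\le C\bar\pi_n^{\,2}$. For large $n$ this is at most $\bar\pi_n/2$. So $\pi_n$ decays at least geometrically, and $\sum\pi_n<\infty$.

A late individual who forms no link adopts $a$, since signals are bounded and $\epsilon_n\to0$. Hence for large $t$,

$$P_\theta(A_\infty)\ge P_\theta(A_t)\prod_{n>t}(1-\pi_n)>0,$$

a contradiction. $\|$

### Proof of Result 1

Project $Y$ is best exactly when it is up. With public payoffs, the traps are herds on $Z$ when $Y$ is up. Each has one rival, in which $Y$ is down and $Z$'s state is unchanged. So $\kappa(1)=0.8^2/0.2+0.2^2/0.8=13/4$.

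Without reports, every wrong herd is a trap, with two rivals that both reverse $Y$'s state. The integral $I(1,\theta,w)$ factors into $13/4$ from the signal about $Y$ and a term from the signal about $Z$. By Jensen's inequality the second factor is at least one. It equals one when $w$ is concentrated on the rival with $Z$'s state unchanged.

In both cases $\kappa(1)=13/4$ is attained at one rival. Apply Proposition 1 if $\rho>0$, and Proposition 2 if $\rho=0$. $\|$

### Proof of Result 2

The gaps between successive gregarious individuals are independent, and equal $j$ with probability $g(1-g)^{j-1}$. A gregarious individual's circle is an interval. Its size is $d+1$ plus the sum of the gaps, going backward, before the first gap longer than $d$.

With $\Phi(z)=\sum_{j=1}^dg(1-g)^{j-1}z^j$, the generating function of this size is $z^{d+1}(1-g)^d\sum_{k\ge0}\Phi(z)^k$. Its radius of convergence is $1/\rho$, so $\Phi(1/\rho)=1$. Since $\Phi$ is increasing, $\kappa>1/\rho$ if and only if $\Phi(\kappa)>1$. $\|$

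### Proof of Proposition 3

By (2), we can choose $p$ so small that Lemma 3 applies to every state $\psi$ with $R=\Theta\setminus\{\psi\}$. Call the resulting variables $V_\psi$, and fix an integer $J\ge2/p$.

Divide time into phases whose lengths $n$ are successive large powers of two. Divide each phase into blocks of length $\lceil C\log n\rceil$, assigned to the states in rotation. The last individual of a block assigned to $\psi$ *testifies* with probability $V_\psi$, in which case he adopts $a^*(\psi)$. Everyone who does not testify adopts the phase's default project.

The first default is arbitrary. If exactly one other project is adopted at least $J$ times during a phase, it becomes the next default. Otherwise the default is unchanged.

In state $\theta$, testimonies are independent across blocks. The expected number of testimonies for other states is at most $n^{-p}$, so there are $J$ or more with probability at most $n^{-pJ}\le n^{-2}$. The number of testimonies for $\theta$ is binomial with mean at least $cn^\zeta/\log n$, so it is below $J$ with probability $O(n^{-2})$.

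Outside these two events the next default is $a^*(\theta)$, whatever the current one. The expected number of mistakes in a phase of length $n$ is therefore $O(n^{-p}+n^{-1})$, which is summable over powers of two. $\|$
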